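# Estimating a conditional continuous-discrete density with many discrete variables: positivity halves the order of interaction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the density of a vector in $[0,1]^d$ given $d_*$ categorical variables that interact up to a fixed order $k\ge2$, where $d_*$ grows with the sample size $n$. We assume neither sparsity nor a bound on the density. Put $h=\lfloor k/2\rfloor$. We prove that, at a fixed accuracy, the nonnegative functions of order $k$ with mean one have metric entropy $O(d_*^h)$, although they span a space whose dimension is of order $d_*^k$. If the joint density has order $k$ and Besov smoothness, it follows that uniformly $\mathbb L_1$-consistent estimation of the conditional density is possible if and only if $d_*^h=o(n)$. Suppose instead that the conditional density has order $k$, that the design is dominated by a nondegenerate product law, and that $n\le d_*\le\exp(n^{1/(k+1)})$. Without any smoothness, the minimax Wasserstein rate is then $n^{-1/\max\{(h+1)d,\,2k+2\}}$, up to logarithms for all $d$ and up to constants for $d\ge5$. In this second model we also find the minimax $\mathbb L_1$ exponent over $\mathbf B^s_{1,\infty}$ when $k=2$ or $s\ge d/2$, and attain it adaptively.

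**AMS 2000 subject classifications:** 62G07, 62G20, 41A46.
**Keywords and phrases:** Conditional density estimation, Interactions, Metric entropy, Minimax rates, Nonnegative polynomials, Wavelet methods.

## 1. Introduction

Let $(\mathbf X_1,\mathbf Y_1),\dots,(\mathbf X_n,\mathbf Y_n)$ be independent copies of $(\mathbf X,\mathbf Y)$, where $\mathbf X\in[0,1]^d$ and $\mathbf Y\in\Omega=\{0,\dots,\nu\}^{d_*}$. Write $f$ for the joint density. Our target is
$$g(\mathbf x,\mathbf m)=\frac{f(\mathbf x,\mathbf m)}{P(\mathbf Y=\mathbf m)}.$$
Kernel estimators were developed by Li and Racine (2003) and Hall *et al.* (2004). Chesneau and Doosti (2016) obtained adaptive wavelet rates over Besov balls, for bounded $f$ and cell probabilities bounded below. Optimal rates for mixed data appear in Efromovich (2011) and Norets and Pelenis (2022). All these results keep $d_*$ fixed. When $d_*$ is large almost every cell is empty, and the usual remedy is to assume that few variables or effects matter (Kessler *et al.*, 2013; Shen and Ghosal, 2016; Ye and Yang, 2018).

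An older remedy is to discard interactions of order above $k$. This can be done in the joint law (Bahadur, 1961; Ott and Kronmal, 1976) or in the conditional law (Akritas and Arnold, 1994). About $d_*^k$ unknown functions remain, and we ask how many observations they require.

The closest results concern *bounded* real functions of order $k$. Such functions nearly depend on few variables (Dinur *et al.*, 2007) and can be learned from $O(\ln d_*)$ uniform examples (Eskenazis and Ivanisvili, 2022; Eskenazis *et al.*, 2023; Becker *et al.*, 2023). Densities behave differently. For any choice of signs, $(\pm y_1\pm\dots\pm y_{d_*})^2/d_*$ is a density of order two for the uniform law on $\{-1,1\}^{d_*}$. It is far from every function of few variables, and its interaction coefficients are below the noise level until $n$ is of order $d_*^2$.

We show that nonnegativity has a strong effect of its own. At a fixed accuracy, the nonnegative functions of order $k$ have no more entropy, up to a constant, than the squares of functions of order $h=\lfloor k/2\rfloor$. For positive semidefinite quadratic forms this is low-rank approximation. For general $k$ one cannot argue through sums of squares, which are rare among nonnegative polynomials (Blekherman, 2006). We argue instead by constructing random vectors with prescribed cumulants.

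For a smooth joint density of order $k$, the critical sample size is therefore $d_*^h$. For a conditional density of order $k$, with $d\ge5$ and very many nearly independent discrete variables, the Wasserstein rate is that of ordinary distribution estimation in dimension $(h+1)d$. In both statements, three-way interactions cost no more than two-way interactions.

Section 2 fixes the notation. Section 3 gives the estimators and the results. The statistical theorems are proved in Section 4 and the entropy bound in Section 5. Classical tools are stated in the Appendix.

## 2. Wavelet bases, Besov balls and interactions

We use a continuous, boundary-corrected Daubechies tensor basis of $\mathbb L_2([0,1]^d)$ with $N_0$ vanishing moments (Cohen *et al.*, 1993). For $j\ge\tau$, let $(\Psi_\lambda)_{\lambda\in I_j}$ be the basis functions of level $j$, with the scaling functions included in level $\tau$. Put $D_j=2^{jd}$ and $\varphi_\lambda=D_j^{-1/2}\Psi_\lambda$. Then
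$$\operatorname{card}I_j\le CD_j,\qquad \sum_{\lambda\in I_j}|\varphi_\lambda|\le C,\qquad \int|\varphi_\lambda|\le C/D_j .$$
We write $|\cdot|_1$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm. For an integrable $w$ and $0<s<N_0$, set
$$\theta_j(w)=\Big(\int w\varphi_\lambda\Big)_{\lambda\in I_j},\qquad \|w\|_{(s)}=\sup_{j\ge\tau}2^{js}|\theta_j(w)|_1 .$$
The Besov ball $\mathbf B^s_{1,\infty}(M)$ is $\{\|w\|_{(s)}\le M\}$. Up to a change of radius it contains every $\mathbf B^s_{r,q}(M)$ with $r,q\ge1$. We always take $M>\|1\|_{(s)}$. Every density satisfies $|\theta_j(w)|_1\le C$, so the absence of smoothness can be treated as the case $s=0$.

Let $W_1(w,w')$ be the supremum of $\int\psi(w-w')$ over 1-Lipschitz functions $\psi$. Expanding $w$, respectively $\psi$, in the basis gives the standard bounds (cf. Niles-Weed and Berthet, 2022)
$$\|w\|_1\le C\sum_j|\theta_j(w)|_1,\qquad W_1(w,w')\le C\sum_j2^{-j}|\theta_j(w-w')|_1, \tag{2.1}$$
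where $w$ and $w'$ are densities in the second bound.

A function on $\Omega$ has *order $k$* if it is a sum of functions that each depend on at most $k$ coordinates. These functions form a space $\mathcal P_k$. Fix $0<c_0\le1/(\nu+1)$. A law $\mu$ on $\Omega$ is *regular* if it is a product law whose marginals give mass at least $c_0$ to every value. The uniform law is denoted by $\mu_0$.

The $\varepsilon$-entropy of a set is the logarithm of the least number of balls of radius $\varepsilon$ that cover it. Throughout, $k\ge2$ and $h=\lfloor k/2\rfloor$. The constants $c,C>0$ may change from line to line and never depend on $n$ or $d_*$.

## 3. Conditional density estimation

We consider a joint model **(A1)** and a conditional model **(A2)**, to which the smoothness condition **(A3)** may be added.

**(A1)** $f(\mathbf x,\cdot)\in\mathcal P_k$ for all $\mathbf x$, and $\sum_{\mathbf m}\|f(\cdot,\mathbf m)\|_{(s)}\le M$.

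**(A2)** $g(\cdot,\mathbf m)$ is a density for every $\mathbf m\in\Omega$, and $g(\mathbf x,\cdot)\in\mathcal P_k$ for all $\mathbf x$. Moreover $P(\mathbf Y=\mathbf m)\le C_0\mu(\mathbf m)$ for a fixed $C_0\ge1$ and some unknown regular law $\mu$.

**(A3)** $g(\cdot,\mathbf m)\in\mathbf B^s_{1,\infty}(M)$ for every $\mathbf m$.

With $\mathbf Y$ independent of the sample, the risks are
$$R_1(\widehat g)=E\|\widehat g(\cdot,\mathbf Y)-g(\cdot,\mathbf Y)\|_1,\qquad R_W(\widehat g)=E\,W_1\big(\widehat g(\cdot,\mathbf Y),g(\cdot,\mathbf Y)\big).$$

Under **(A1)** we use the ratio of a minimum distance estimator of $f$ to its own marginal. Under **(A2)** we estimate the map $\theta_j(\mathbf m)=\theta_j(g(\cdot,\mathbf m))$ level by level, as follows.

Let $\mathcal C_j(t)$ be the set of all such maps arising from conditional densities of order $k$ that depend on at most $t$ coordinates of $\mathbf m$. Let $\mathcal C_j(t,u)\subset\mathcal C_j(t)$ be a smallest set that is a $u^{-1/2}$-net for the norm $E_\mu|\cdot|_1$, simultaneously for all regular $\mu$. The candidates are the members of these nets for integers $1\le t,u\le n$, together with one further net $\{0\}$.

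A candidate $a$ from a net of cardinality $K$ receives the penalty $\pi_a=\kappa\sqrt{\ln(n^3K)/n}$, where $\kappa$ is a large constant depending only on the basis. With $Z_i=(\varphi_\lambda(\mathbf X_i))_{\lambda\in I_j}$, define
$$T_{ab}=\frac1n\sum_{i=1}^n\big\langle\operatorname{sign}(a-b)(\mathbf Y_i),\,a(\mathbf Y_i)-Z_i\big\rangle,\qquad \operatorname{crit}(a)=\max_b\,(T_{ab}-\pi_b)+3\pi_a .$$
Let $\widehat\theta_j$ minimize $\operatorname{crit}$. This is a penalized conditional form of the rule of Yatracos (1985); see also Li *et al.* (2021). Let $j_1\ge\tau$ be the first level with $D_{j_1}\ge n$, and set
$$\widehat g(\mathbf x,\mathbf m)=\sum_{j=\tau}^{j_1}D_j\sum_{\lambda\in I_j}\widehat\theta_{j,\lambda}(\mathbf m)\varphi_\lambda(\mathbf x). \tag{3.1}$$
For the Wasserstein risk, we replace $\widehat g(\cdot,\mathbf m)$ by a density $w$ that minimizes $\sum_{j\le j_1}2^{-j}|\theta_j(w)-\widehat\theta_j(\mathbf m)|_1$ to within $1/n$. The construction does not use $s$, $M$, $C_0$ or $\mu$.

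**Theorem 3.1.** *Let $\delta_n=\min(1,d_*^h/n)$, and let $\mathcal R_n$ be the minimax value of $R_1$ under* **(A1)**. *Then*
$$\mathcal R_n\le C\,\delta_n^{\frac{s}{d+2(k-h+1)s}}\ln^C(e/\delta_n).$$
*If $n$ is large enough and $n\le d_*^k$, then*
$$\mathcal R_n\ge c\,\delta_n^{\frac{s}{d+4s}} .$$
*In particular, for any sequence $d_*=d_*(n)$, we have $\mathcal R_n\to0$ if and only if $d_*^{\lfloor k/2\rfloor}=o(n)$.*

**Theorem 3.2.** *Let $\beta=\max\{(h+1)d,\,2k+2\}$, and let $\mathcal R_n$ be the minimax value of $R_W$ under* **(A2)**. *If $n$ is large enough and $n\le d_*\le\exp(n^{1/(k+1)})$, then*
$$c\,n^{-1/\beta}\le\mathcal R_n\le C\,n^{-1/\beta}\ln^C n .$$
*The logarithm can be omitted if $(h+1)d>2k+2$, and hence whenever $d\ge5$.*

**Theorem 3.3.** *Let $n$ be large enough and $n\le d_*\le\exp(n^{1/(k+1+2s/d)})$. Under* **(A2)** *and* **(A3)**, *the estimator (3.1) satisfies $R_1(\widehat g)\le Cn^{-\gamma}\ln^Cn$, where*
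$$\gamma=\begin{cases}\dfrac{s}{(h+1)d+2(k-h+1)s},&\text{for } s<\dfrac d2,\\[3mm] \dfrac{s}{(k+1)d+2s},&\text{for }\dfrac d2\le s\le\dfrac{(k+1)d}{2k},\\[3mm] \dfrac1{2k+2},&\text{for } s>\dfrac{(k+1)d}{2k}.\end{cases}$$
*If $k=2$ or $s\ge d/2$, the minimax risk is at least $cn^{-\gamma}$. In the remaining case it is at least $cn^{-s/((h+1)d+4s)}$.*

The condition $d_*\ge n$ is used only in the lower bounds. The three theorems rest on the following result, which we believe to be new.

**Theorem 3.4.** *Let $\mu$ be a regular law on $\{0,\dots,\nu\}^t$ and let $u\ge1$. The $u^{-1/2}$-entropy of*
$$\{P\in\mathcal P_k:\ P\ge0,\ E_\mu P\le1\}$$
*in $\mathbb L_2(\mu)$ is at most*
$$H(t,u)=C\min\{t^k,\ t^hu^{k-h}\}\ln^C(eu),$$
*where $C$ depends only on $k$, $\nu$ and $c_0$.*

The families of Section 4.4 show that this bound is attained, up to the logarithm, both when $u$ is a large constant and when $u$ is a large multiple of $t$. With the dimension count $t^k$ alone, our proofs would give $d_*^k$ in place of $d_*^h$ in Theorem 3.1, and $(k+1)d$ in place of $(h+1)d$ in Theorem 3.2.

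For $k=2$, all the upper and lower exponents agree. For $k\ge3$, the threshold in Theorem 3.1 and the exponent in Theorem 3.2 are sharp. We do not determine the exact $\mathbb L_1$ exponent for $k\ge3$ in Theorem 3.1, nor in Theorem 3.3 when $s<d/2$. The estimators search over exponentially large nets, so we make no computational claim.

## 4. Proofs of Theorems 3.1, 3.2 and 3.3

We admit Theorem 3.4 in this section. We write $\sigma=s/d$, with $\sigma=0$ for Theorem 3.2.

### 4.1. Three lemmas

Let $\mu$ be a regular law on $t$ coordinates and put $N=\nu t$. For the $i$-th marginal, choose an orthonormal basis $1,\chi_{i,1},\dots,\chi_{i,\nu}$, so that $|\chi_{i,a}|\le c_0^{-1/2}$. For $P\in\mathcal P_k$ and $z\in\mathbb R^N$, set
$$\overline P(z)=E_\mu\Big[P(\mathbf m)\prod_{i=1}^t\Big(1+\frac{\sqrt{c_0}}{\nu}\sum_{a=1}^\nu z_{i,a}\chi_{i,a}(m_i)\Big)\Big]. \tag{4.1}$$
This polynomial is multi-affine, that is, affine in each variable, and has degree at most $k$. Its coefficients of degree $l$ are those of $P$ in the product basis, multiplied by $(\sqrt{c_0}/\nu)^l$. We have $\overline P(0)=E_\mu P$. For $z\in[-1,1]^N$, the value $\overline P(z)$ is a convex combination of values of $P$.

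**Lemma 4.1.** *(i) Let $\mu$ be regular on $t$ coordinates. Consider all $w\ge0$ with $w(\mathbf x,\cdot)\in\mathcal P_k$ and $E_\mu\int w\,d\mathbf x=1$. The maps $\mathbf m\mapsto\theta_j(w(\cdot,\mathbf m))$ have $u^{-1/2}$-entropy at most $CD_jH(t,u)$ for the norm $E_\mu|\cdot|_1$.*

*(ii) We have $\ln\operatorname{card}\mathcal C_j(t,u)\le C\big(t\ln(2td_*)+D_jH(t,u)\big)$.*

*Proof.* (i) The coordinate $\lambda$ is the difference of the nonnegative functions $\int w\varphi_\lambda^+$ and $\int w\varphi_\lambda^-$, which lie in $\mathcal P_k$. There are at most $CD_j$ such functions, and their means sum to at most $C$. Round each mean up to a positive multiple of $1/D_j$. The sum stays bounded, so the rounded means can take at most $e^{CD_j}$ joint values. Apply Theorem 3.4, with $Cu$ in place of $u$, to each function divided by its rounded mean, and add the errors.

(ii) We may assume $t\le d_*$. There are at most $d_*^t$ sets of $t$ coordinates. For each set, choose the marginals from a $(c_0/t)$-net, in the supremum norm, of the admissible marginals. This gives at most $(Ct)^{\nu t}$ regular laws $\mu'$. On these coordinates, every regular $\mu$ satisfies $\mu\le(1+1/t)^t\mu'\le e\mu'$ for one of them. Apply (i) to each $\mu'$, again with $Cu$, and replace each centre by a member of the class in its ball. $\square$

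The next lemma is a vector-valued form of known bounds on the influences of bounded polynomials (Dinur *et al.*, 2007; Filmus *et al.*, 2016).

**Lemma 4.2.** *Assume* **(A2)** *and $\max_{\mathbf m}|\theta_j(\mathbf m)|_1\le A$. For every integer $t\ge1$, some $a\in\mathcal C_j(t)$ satisfies $E_\mu|\theta_j-a|_1\le CA\sqrt{D_j/t}$.*

*Proof.* For $\eta\in\{-1,1\}^{I_j}$, let $F_\eta$ be the extension (4.1) of $\langle\eta,\theta_j\rangle$, with $N=\nu d_*$. It is bounded by $A$ on $[-1,1]^N$. Take $z\in\{-\frac12,\frac12\}^N$ and $\xi=\operatorname{sign}\nabla F_\eta(z)$. The polynomial $\alpha\mapsto F_\eta(z+\alpha\xi)$ has degree at most $k$ and is bounded by $A$ on $[-\frac12,\frac12]$. Its derivative at $0$ therefore satisfies
$$\sum_{i\le N}|\partial_iF_\eta(z)|\le CA.$$

Let $b_i^2$ be the sum, over all coordinates of $\theta_j$, of the squared coefficients of the monomials containing the variable $i$. Averaging over $(\eta,z)$ and using Lemma A.1 gives $\sum_ib_i\le CA$. After the $t$ largest $b_i$ are removed, the squares of the others sum to at most $CA^2/t$.

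The removed variables come from a set $J$ of at most $t$ coordinates. Let $a$ be the conditional expectation of $\theta_j$ given these coordinates, under $\mu$. Since $\mu$ is a product law, $a\in\mathcal C_j(t)$. We have $E_\mu|\theta_j-a|^2\le CA^2/t$, and the Cauchy–Schwarz inequality concludes. $\square$

**Lemma 4.3.** *Write $\Delta(a,b)=E|a(\mathbf Y)-b(\mathbf Y)|_1$, with the expectation over $\mathbf Y$ only. Then*
$$E\Delta(\widehat\theta_j,\theta_j)\le\min_a\{3\Delta(a,\theta_j)+8\pi_a\}+Cn^{-1/2}.$$

*Proof.* We have $ET_{ab}\le\Delta(a,\theta_j)$ and $ET_{ab}+ET_{ba}=\Delta(a,b)$. Put
$$\zeta=\max_{a,b}\big(|T_{ab}-ET_{ab}|-\pi_a-\pi_b\big)_+.$$
The summands of $T_{ab}$ are bounded by a constant, and $\sum_a\exp(-n\pi_a^2/\kappa^2)\le1$. For $\kappa$ large, Hoeffding's inequality and a union bound give $P(\zeta>x)\le2e^{-cnx^2}$. Thus $E\zeta\le Cn^{-1/2}$.

For any candidate $a$, we have $\operatorname{crit}(a)\le\Delta(a,\theta_j)+4\pi_a+\zeta$. With $b=\widehat\theta_j$,
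$$\Delta(a,b)\le T_{ab}+T_{ba}+2\pi_a+2\pi_b+2\zeta\le\operatorname{crit}(a)+\operatorname{crit}(b)+2\zeta\le2\operatorname{crit}(a)+2\zeta .$$
The triangle inequality gives the result. $\square$

### 4.2. Upper bound in Theorem 3.1

We may assume $\delta_n<1$. Let $\varepsilon=\delta_n^{s/(d+2(k-h+1)s)}$, and let $j_0\ge\tau$ be the first level with $2^{-j_0s}\le\varepsilon$. By **(A1)** and (2.1), the levels above $j_0$ contribute at most $C\varepsilon$ to the $\mathbb L_1$ norm of $f$ on $[0,1]^d\times\Omega$.

At each remaining level, apply Lemma 4.1(i) to $w=f/\mu_0$, with accuracy $\varepsilon/(j_0+1)$. The class **(A1)** then has a $C\varepsilon$-net of densities with log-cardinality at most
$$C\varepsilon^{-d/s}d_*^h\varepsilon^{-2(k-h)}\ln^C(e/\varepsilon)=Cn\varepsilon^2\ln^C(e/\varepsilon).$$
Lemma A.3 yields a density $\widehat f$ with $E\|\widehat f-f\|_1\le C\varepsilon\ln^C(e/\varepsilon)$.

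Let $\rho$ and $\widehat\rho$ be the marginals of $f$ and $\widehat f$ on $\Omega$. Set $\widehat g=\widehat f/\widehat\rho$, with $\widehat g=1$ where $\widehat\rho=0$. Since $\rho(\widehat g-g)=(\widehat f-f)+(\rho-\widehat\rho)\widehat g$, we obtain $R_1(\widehat g)\le2E\|\widehat f-f\|_1$. $\square$

### 4.3. Upper bounds in Theorems 3.2 and 3.3

**Error at one level.** Write $D=D_j$, so that $|\theta_j(\mathbf m)|_1\le CD^{-\sigma}$. Set
$$\omega=1+\min\{h(1-2\sigma),\,k(1-2\sigma)\},\qquad \varepsilon_j=(D^\omega/n)^{1/(2k+2)} .$$
We claim that
$$E\Delta(\widehat\theta_j,\theta_j)\le C\sqrt{\frac{\ln n}n}+\begin{cases}CD^{-\sigma},&\text{if }\varepsilon_j\ge D^{-\sigma},\\ C\varepsilon_j\ln^C(e/\varepsilon_j),&\text{otherwise.}\end{cases} \tag{4.2}$$
The first case is Lemma 4.3 with $a=0$.

In the second case, put $u=\varepsilon_j^{-2}\ge D^{2\sigma}$ and $t=D^{1-2\sigma}u$. Then $D\le t\le Du$ and
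$$D\min\{t^k,t^hu^{k-h}\}=D^\omega u^k=n/u .$$
It follows that $t,u\le n$ and $n/u\ge Dt\min(t,u)\ge t^2$. Also $n\le uDt^k\le t^{k+1+2\sigma}$, so the hypothesis on $d_*$ gives $\ln d_*\le t$. Hence $t\ln(2td_*)\le Cn/u$, and Lemma 4.1(ii) gives
$$\ln\operatorname{card}\mathcal C_j(\lceil t\rceil,\lceil u\rceil)\le C(n/u)\ln^C(eu).$$
By Lemma 4.2 and **(A2)**, this net contains a candidate $a$ with
$$\Delta(a,\theta_j)\le C\big(D^{-\sigma}\sqrt{D/t}+u^{-1/2}\big)\le C\varepsilon_j.$$
Lemma 4.3 now proves (4.2).

**Upper bound for $R_W$.** By (2.1) and the triangle inequality,
$$R_W\le C\sum_{j\le j_1}D_j^{-1/d}E\Delta(\widehat\theta_j,\theta_j)+Cn^{-1/d}.$$
Here $\omega=h+1$. With $D_\star=n^{1/(h+1)}$, we have $\varepsilon_j=(D_j/D_\star)^{(h+1)/(2k+2)}$. The term $\sqrt{\ln n/n}$ is negligible, and the levels with $D_j\ge D_\star$ contribute at most $CD_\star^{-1/d}$.

If $(h+1)d>2k+2$, the other levels contribute at most
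$$CD_\star^{-1/d}\sum_{D_j<D_\star}(D_j/D_\star)^{c}\ln^C(eD_\star/D_j)\le CD_\star^{-1/d}.$$
Otherwise, each of these $O(\ln n)$ levels contributes at most $Cn^{-1/(2k+2)}\ln^Cn$.

**Upper bound for $R_1$.** By (2.1) and (4.2),
$$R_1\le C\ln^C(n)\Big(n^{-1/2}+\max_j\min\{D_j^{-\sigma},\varepsilon_j\}\Big)+Cn^{-\sigma}.$$
If $\omega\ge0$, the maximum is at most $n^{-\sigma/(\omega+(2k+2)\sigma)}$, which gives the first two values of $\gamma$. If $\omega<0$, that is, if $\sigma>(k+1)/(2k)$, it is at most $n^{-1/(2k+2)}$. Since $\gamma\le\min(\sigma,1/2)$, the bound follows. $\square$

### 4.4. Lower bounds

Norms of functions of $\mathbf m$ refer here to $\mu_0$. Fix a function $\chi$ on $\{0,\dots,\nu\}$ with mean $0$ and variance $1$. Given $l$ disjoint blocks of $t$ coordinates, the $t^l$ products $\chi(m_{i_1})\cdots\chi(m_{i_l})$, with one index from each block, are orthonormal and uniformly bounded. Let $B_l(\mathbf m)$ be the vector of these products divided by $t^{l/2}$, so that $|B_l|\le C$.

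**Two families.** Let $D,t,u$ be positive integers. We define $U_1,\dots,U_D\in\mathcal P_k$ in two ways, each depending on $q$ signs.

*Family I* (for $u\le t^h$). Let $A(\mathbf m)\in\mathbb R^u$ list $u$ of the products built on $h$ blocks disjoint from those of $B_h$. For $u\times t^h$ sign matrices $\Xi_\lambda$, put
$$U_\lambda=\frac1u|A+\Xi_\lambda B_h|^2-\frac1u|A|^2-|B_h|^2,\qquad q=Dut^h .$$
Then $U_\lambda\ge-C$ and $E_{\mu_0}U_\lambda=0$.

*Family II* (for $D\le t\le u$). For sign vectors $\Xi_\lambda$ of length $t^k$, put
$$U_\lambda=u^{-1/2}\langle\Xi_\lambda,B_k\rangle,\qquad q=Dt^k .$$

Draw the signs uniformly and fix $\mathbf m$. The variables $\sqrt u\,U_\lambda(\mathbf m)$ are independent. In Family II they are sub-Gaussian. In Family I each is a normalized sum of $u$ independent centred sub-exponential variables. In both cases $E\exp(c\sqrt u|U_\lambda(\mathbf m)|)\le2$.

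At most $(\nu+1)^{kt}$ values of $\mathbf m$ need to be distinguished. By Markov's inequality and union bounds, at least half of the sign choices therefore satisfy
$$\frac1D\sum_\lambda\|U_\lambda\|_2^2\le\frac Cu,\qquad\text{and, if } t\le D,\qquad \max_{\mathbf m}\frac1D\sum_\lambda|U_\lambda(\mathbf m)|\le\frac C{\sqrt u}, \tag{4.3}$$
as well as $\max_{\lambda,\mathbf m}|U_\lambda(\mathbf m)|\le C\sqrt{t/u}\le C$ in Family II.

A Hamming ball of radius $q/4$ has probability at most $e^{-q/8}$. We can thus select at least $e^{q/8}/2$ of these choices at mutual distances at least $q/4$.

Suppose that $\Xi_\lambda$ and $\Xi'_\lambda$ differ in a fraction $\alpha_\lambda$ of their entries. Then $\|U_\lambda-U'_\lambda\|_2\ge2\sqrt{\alpha_\lambda/u}$. In Family I this comes from the cross term $2u^{-1}\langle A,(\Xi_\lambda-\Xi'_\lambda)B_h\rangle$, which is orthogonal to the other terms. Since $\sqrt{\alpha_\lambda}\ge\alpha_\lambda$, Lemma A.1 gives
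$$\frac1D\sum_\lambda\|U_\lambda-U'_\lambda\|_1\ge c\,u^{-1/2} \tag{4.4}$$
for any two selected choices.

**The perturbations.** Place $D$ disjoint cubes with side of order $D^{-1/d}$ in $\{x_1\le1/2\}$. On each cube, put a rescaled copy $\phi_\lambda$ of a fixed smooth bump with values in $[0,1]$. Then $\|\phi_\lambda\|_{(s)}\le CD^{\sigma-1}$. Set
$$V(\mathbf x,\mathbf m)=c_1\sum_\lambda\phi_\lambda(\mathbf x)U_\lambda(\mathbf m),$$
where $c_1>0$ is small.

Each hypothesis below has density $1+V$ or $1+V-\int V d\mathbf x$ with respect to $d\mathbf x\otimes\mu_0$. By (4.3), the law of the sample is within Kullback–Leibler divergence $Cc_1^2n/u$ of the uniform law. Lemma A.4 thus applies, for $c_1$ small, whenever $q$ is large and
$$n\le Cuq. \tag{4.5}$$

**The conditional model.** Take $\mathbf Y\sim\mu_0$ and $g=1+V-\int Vd\mathbf x$. We use three choices, each of which satisfies (4.5) and $kt\le d_*$ for large $n$.

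| Range | Family | $D$ | $t$ | $u$ |
|---|---|---|---|---|
| $0\le\sigma\le1/2$ | I | $\lceil n^{1/(h+1+4\sigma)}\rceil$ | $D$ | $\lceil D^{2\sigma}\rceil$ |
| $\sigma\ge1/2$ | II | $\lceil n^{1/(k+1+2\sigma)}\rceil$ | $D$ | $\lceil D^{2\sigma}\rceil$ |
| all $\sigma$ | II | $1$ | $\lceil n^{1/(k+1)}\rceil$ | $t$ |

In each row, $U_\lambda\ge-C$ and $D^{-1}\sum_\lambda|U_\lambda|\le CD^{-\sigma}$ everywhere. So **(A2)** holds for small $c_1$, and so does **(A3)** when $s>0$.

Choose rescaled smooth functions $\psi_\lambda$ supported in the same cubes, with $|\psi_\lambda|\le1$, $\int\psi_\lambda=0$ and $\int\psi_\lambda\phi_\lambda\ge c/D$. For each $\mathbf m$, test $g-g'$ against $\sum_\lambda\operatorname{sign}(U_\lambda-U'_\lambda)\psi_\lambda$. This function is bounded by $1$ and is $CD^{1/d}$-Lipschitz. By (4.4),
$$E_{\mu_0}\|g-g'\|_1\ge cu^{-1/2},\qquad E_{\mu_0}W_1(g,g')\ge cD^{-1/d}u^{-1/2}.$$
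By Lemma A.4, these are lower bounds for the minimax risks. The first row with $\sigma=0$ and the third row prove the lower bound in Theorem 3.2. The three rows together prove those in Theorem 3.3.

**The joint model.** Take $f=(1+V)\mu_0$, using Family I with
$$t=\lfloor d_*/(2h)\rfloor,\qquad D=\lceil\delta_n^{-1/(1+4\sigma)}\rceil,\qquad u=\min\{t^h,\lceil D^{2\sigma}\rceil\}.$$
Since $n\le d_*^k\le d_*^{3h}$, we have $D^{2\sigma}\le C\delta_n^{-1/2}\le Ct^h$. Hence $u$ is of order $D^{2\sigma}$ and (4.5) holds. For small $c_1$ we have $1+V\ge1/2$, and **(A1)** follows from the first bound in (4.3).

It remains to separate the conditional densities. Put $\varrho=1+\int Vd\mathbf x$, so that $\varrho\ge1/2$ and $E_{\mu_0}\varrho=1$. On $\{x_1>1/2\}$ we have $g=1/\varrho$, whence $|\varrho-\varrho'|\le2\varrho\varrho'\|g-g'\|_1$. So, for $K\ge1$,
$$G:=\int|V-V'|\,d\mathbf x\le3K^2\|g-g'\|_1\qquad\text{on }\{\varrho\le K,\ \varrho'\le K\}.$$
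The complement of this event has probability at most $2/K$. Since $G$ is a multiple of $\sum_\lambda|U_\lambda-U'_\lambda|$, Lemma A.1 gives $\|G\|_2\le C\|G\|_1$. For a large constant $K$, the event therefore carries at least half of $E_{\mu_0}G$. Then (4.4) gives $E_{\mu_0}\|g-g'\|_1\ge cu^{-1/2}$.

Every hypothesis has $P(\mathbf Y=\mathbf m)\ge\mu_0(\mathbf m)/2$. Lemma A.4 yields $\mathcal R_n\ge cu^{-1/2}\ge c\,\delta_n^{s/(d+4s)}$. Finally, if $d_*^h/n$ stays bounded below along a subsequence, then eventually $n\le d_*^k$ along it, and $\mathcal R_n$ does not tend to zero. $\square$

## 5. Proof of Theorem 3.4

Let $\mathcal N$ be the set of multi-affine polynomials $F$ on $\mathbb R^N$ of degree at most $k$ such that $F\ge0$ on $[-1,1]^N$ and $F(0)\le1$. Write $F_l=\nabla^lF(0)$. This is a symmetric tensor that vanishes whenever two indices coincide.

For a uniform sign vector $y$, we have $EF(y)^2=\sum_l|F_l|^2/l!$ and $E|F(y)|=F(0)$. So $|F_l|\le C$, by Lemma A.1. Orthogonality of the monomials then gives
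$$E|\nabla^lF(x)|^2\le C\qquad(0\le l\le k) \tag{5.1}$$
for every random $x\in[-1,1]^N$ with independent centred coordinates.

The set $K_l=\{F_l-F'_l:\ F,F'\in\mathcal N\}$ is compact, convex and symmetric, and it contains every $F_l$. Let $H_l(\varepsilon)$ be its $\varepsilon$-entropy. A volume comparison gives
$$H_l(\varepsilon)\le CN^l\ln(e/\varepsilon),\qquad 0<\varepsilon\le1. \tag{5.2}$$
By (4.1), Theorem 3.4 will follow from (5.2) and the bound
$$H_r(\varepsilon)\le CN^h\varepsilon^{-2(r-h)}\ln^C(e/\varepsilon),\qquad h<r\le k. \tag{5.3}$$

Let $T$ be a tensor of order $l\ge2$, and let $S$ be a nonempty proper subset of its index positions. The *$S$-flattening* of $T$ is the matrix with rows indexed by $S$ and columns indexed by $S^c$. We denote its operator norm by $|T|_S$, and we put $|T|_\circ=\max_S|T|_S$. Such norms are used to measure the regularity of Gaussian polynomials by Latała (2006) and De and Servedio (2014); Kane (2017) proves a related structure theorem.

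The proof has three parts. Tensors with small $|\cdot|_\circ$ are cumulants, so positivity forces $K_r$ to be nearly orthogonal to them. Each element of $K_r$ then has a substantial low-rank part. Finally, this part can be described by a few tensors of lower order.

### 5.1. Prescribing cumulants

The first lemma follows the input–output method of Mingo and Speicher (2012).

**Lemma 5.1.** *Take a connected multigraph without loops and with at least two vertices. Let each vertex $a$ carry a tensor $T_a$ with one index for each incident edge and one free index. Let $T$ be obtained by summing the product of the $T_a$ over all edge indices. Then, for any vertex $b$,*
$$|T|_\circ\le\prod_a|T_a|_\circ,\qquad |T|\le|T_b|\prod_{a\ne b}|T_a|_\circ .$$

*Proof.* Fix a nonempty proper set $S$ of vertices. List first the vertices of $S$, by decreasing distance to $S^c$, and then those of $S^c$, by increasing distance from $S$. Orient each edge from its earlier to its later end. Regard the free indices in $S$ as inputs and the other free indices as outputs.

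Every vertex now has at least one input and one output. One is its free index, and the other is the first edge of a shortest path to the opposite set. The $S$-flattening of $T$ is thus a product of matrices, one for each vertex, each being a flattening of $T_a$ tensored with an identity. This proves the first bound.

For the second bound, list the vertices by increasing distance from $b$ and regard all free indices as outputs. The same product now starts from the vector $T_b$. $\square$

Let $\zeta^{l,a}\in\mathbb R^N$, for $1\le a<l\le k$, have independent entries distributed as the $k$-point Gauss–Hermite law. This law is finitely supported and has the standard normal moments up to order $2k-1$. For symmetric tensors $V_l$ of order $l$, put
$$v=v'+v'',\qquad v'=\sum_{l=2}^k\sum_{a<l}\zeta^{l,a},\qquad v''=\sum_{l=2}^kV_l(\cdot,\zeta^{l,1},\dots,\zeta^{l,l-1}).$$
The vector $v$ is centred. Let $\kappa_j$ be its cumulant tensor of order $j$, and let $I$ be the identity matrix.

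**Lemma 5.2.** *There is $\eta_0=\eta_0(k)\in(0,1]$ with the following property. Let $W$ be a symmetric tensor of order $r\in\{2,\dots,k\}$ with $|W|_\circ\le\eta\le\eta_0$ and $|W|\le\Lambda$. Then one can choose the $V_l$, with $|V_l|_\circ\le\eta$ and $|V_l|\le\Lambda$, so that*
$$\kappa_j=\tbinom k2I\,\mathbf 1_{\{j=2\}}+W\mathbf 1_{\{j=r\}},\qquad 2\le j\le k .$$

*Proof.* The vector $v$ is multi-affine in the entries of the $\zeta^{l,a}$. Its cumulants up to order $k$ are therefore the same as for Gaussian entries. Expand them by multilinearity and apply Lemma A.2.

The result is a bounded number of contractions as in Lemma 5.1, in which each vertex carries either $I$ or some $V_l$. There are no loops, because the arguments of $V_l$ are independent. The contractions containing no $V_l$ give $\binom k2I$ when $j=2$, and nothing otherwise. Those containing exactly one $V_l$ are stars, which requires $l=j$, and they sum to $j!\,V_j$. Hence
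$$\kappa_j=\tbinom k2I\,\mathbf 1_{\{j=2\}}+j!\,V_j+R_j(V),$$
where $R_j(V)$ is symmetric and each of its terms contains at least two of the $V_l$.

On the compact convex set $\{|V_l|_\circ\le\eta,\ |V_l|\le\Lambda\text{ for all }l\}$, Lemma 5.1 gives $|R_j(V)|_\circ\le C\eta^2$ and $|R_j(V)|\le C\eta\Lambda$. If $C\eta_0\le1$, the continuous map
$$V\longmapsto\Big(\frac{W\mathbf 1_{\{j=r\}}-R_j(V)}{j!}\Big)_{2\le j\le k}$$
sends this set into itself. Brouwer's theorem provides a fixed point. $\square$

The next lemma is the step at which the condition $r>k/2$ enters.

**Lemma 5.3.** *Let $h<r\le k$, and let $Q$ be a tensor of order $r$ with $|Q|\le1$ and $|Q|_\circ\le\rho\le1$. Then*
$$|\langle Z,Q\rangle|\le C\rho\ln^{k/2}(e/\rho)\qquad\text{for all } Z\in K_r .$$

*Proof.* It suffices to treat $Z=F_r$ with $F\in\mathcal N$. We may symmetrize $Q$, since this increases neither norm. Put $p=(4k+2)\ln(e/\rho)$ and $\eta=c\,p^{-k/2}$, with $c$ small. Apply Lemma 5.2 to $W=\pm\eta Q/\rho$, with $\Lambda=\eta/\rho$. Let $C_1=C_1(k)$ be such that $|v'_i|\le C_1-1$ for all $i$.

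For distinct indices, $Ev_{i_1}\cdots v_{i_l}$ is a sum, over partitions of the indices, of products of off-diagonal cumulants. Only blocks of size $r$ contribute. Since $l\le k<2r$, there can be only one such block. Therefore
$$EF(v/C_1)=F(0)+\frac{\langle F_r,W\rangle}{r!\,C_1^r}. \tag{5.4}$$

Let $s_i^2=E(v''_i)^2=\sum_l|V_l(e_i,\cdot)|^2$. Then $s_i^2\le k\eta^2$ and $\sum_is_i^2\le k\eta^2/\rho^2$. By Lemma A.1, the event $\mathcal B=\{\max_i|v''_i|>1\}$ satisfies
$$P(\mathcal B)\le\sum_i(Cp^{k/2}s_i)^p\le\rho^{-2}\big(C\sqrt k\,p^{k/2}\eta\big)^p\le\rho^{-2}e^{-p}\le\rho^{4k}.$$
Outside $\mathcal B$, the point $v/C_1$ lies in $[-1,1]^N$, so $F(v/C_1)\ge0$.

To control the contribution of $\mathcal B$, expand $F$ around $v'/C_1$. Lemma A.1 gives $(E|v''|^{4k})^{1/(4k)}\le C/\rho$. By Hölder's inequality and (5.1),
$$E|F(v/C_1)|\mathbf 1_{\mathcal B}\le\sum_{l=0}^k\big(E|\nabla^lF(v'/C_1)|^2\big)^{1/2}\big(E|v''|^{4l}\big)^{1/4}P(\mathcal B)^{1/4}\le C .$$
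The right side of (5.4) is thus at least $-C$ for both signs of $W$. Hence $|\langle F_r,Q\rangle|\le C\rho/\eta$. $\square$

### 5.2. Truncating all flattenings at once

Removing the large singular values of one flattening may create large singular values in another. We show that the loss is only a constant factor if the flattenings are treated in the right order.

For a tensor $Z$ of order $r\ge2$ and an integer $R\ge1$, let $\Gamma_R(Z)$ be the maximum of $|\Pi Z|$. The maximum is over sets $S$ with $1\le\operatorname{card}S\le r/2$, and over orthogonal projections $\Pi$ of rank at most $R$ acting on the indices in $S$.

**Lemma 5.4.** *There is a tensor $Q$ with*
$$|Q|\le|Z|,\qquad |Q|_\circ\le C|Z|/\sqrt R,\qquad |Z-Q|\le C\,\Gamma_R(Z),$$
*where $C$ depends only on $r$.*

*Proof.* Put $\vartheta=|Z|/\sqrt R$ and start from $T=Z$. Go through the sets $S$ with $1\le\operatorname{card}S\le r/2$ by nondecreasing cardinality. At step $S$, let $\Pi$ project onto the left singular vectors of the $S$-flattening of $T$ whose singular values exceed $\vartheta$. Replace $T$ by $T-\Pi T$.

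The norm of $T$ never increases, so $\Pi$ has rank at most $R$. Hence $|\Pi T|\le\Gamma_R(Z)+|T-Z|$. There are at most $2^r$ steps, so the final tensor $Q$ satisfies the first and third bounds.

Just after step $S$, we have $|T|_S\le\vartheta$. Suppose that, just before this step, $|T|_{S'}\le A\vartheta$ for all earlier sets $S'$, where $A\ge1$. It suffices to prove that $|\Pi T|_{S'}\le A^2\vartheta$ for these sets. The second bound then follows by induction, because $|Q|_S=|Q|_{S^c}$.

If $S'\cap S=\emptyset$, then $\Pi$ acts on one side of the $S'$-flattening, so $|\Pi T|_{S'}\le|T|_{S'}$. The same inequality holds if $S'\subset S$, because $\Pi T$ is also obtained by projecting onto right singular vectors, and this projection acts on $S^c$.

Otherwise, $S\setminus S'$ and $S'\setminus S$ are both nonempty and smaller than $S$. They are earlier sets, covered by the two cases just treated. Write $\Pi T=\sum_iB_i\otimes A_i$, where the $B_i$ are orthonormal, the $A_i$ are orthogonal, and $|A_i|>\vartheta$. View $B_i$ as a matrix with rows $S\cap S'$ and columns $S\setminus S'$. View $A_i$ as a matrix with rows $S'\setminus S$ and columns $(S\cup S')^c$.

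The $S'$-flattening of $\Pi T$ is $\sum_i(I\otimes A_i)(B_i\otimes I)$. Therefore
$$|\Pi T|_{S'}^2\le\Big\|\sum_iA_iA_i^\top\Big\|_{\rm op}\Big\|\sum_iB_i^\top B_i\Big\|_{\rm op}.$$
By orthonormality of the $B_i$, the first factor equals $|\Pi T|^2_{S'\setminus S}\le A^2\vartheta^2$. By orthogonality of the $A_i$,
$$\vartheta^2\Big\|\sum_iB_i^\top B_i\Big\|_{\rm op}\le\Big\|\sum_i|A_i|^2B_i^\top B_i\Big\|_{\rm op}=|\Pi T|^2_{S\setminus S'}\le A^2\vartheta^2 .$$
Thus $|\Pi T|_{S'}\le A^2\vartheta$. $\square$

Now let $h<r\le k$ and $Z\in K_r$, with $|Z|=\delta\in(0,1]$. Write $\delta^2=\langle Z,Q\rangle+\langle Z,Z-Q\rangle$ and apply Lemma 5.3 to $Q/\delta$. For large $R$ this gives
$$\delta\le CR^{-1/2}\ln^{k/2}(eR)+C\,\Gamma_R(Z).$$
Consequently, for a large constant $C$ and some $c_2\in(0,1]$,
$$\Gamma_R(Z)\ge c_2\delta\qquad\text{when } R=\lceil C\delta^{-2}\ln^k(e/\delta)\rceil. \tag{5.5}$$

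### 5.3. Induction on the order

**Lemma 5.5.** *Let $Z\in K_r$ and $1\le b<r\le k$. Let $y^1,\dots,y^b$ be independent uniform sign vectors. Then*
$$Z(y^1,\dots,y^b,\cdot)\in G\,K_{r-b}$$
*for a random integer $G\ge1$ with $EG^2\le C$.*

*Proof.* It suffices to treat $Z=F_r$ with $F\in\mathcal N$. For $x\in[-\frac12,\frac12]^N$, the polynomial $z\mapsto F(x+z/2)$ is nonnegative on $[-1,1]^N$ and equals $F(x)$ at $0$. Hence $\nabla^{r-b}F(x)\in2^kF(x)K_{r-b}$.

The tensor $F_r(y^1,\dots,y^b,\cdot)$ is the coefficient of $\alpha_1\cdots\alpha_b$ in the polynomial $\alpha\mapsto\nabla^{r-b}F(\sum_a\alpha_ay^a)$. By interpolation, it is a fixed linear combination of the values of this polynomial on a fixed finite grid in $[0,1/(2k)]^b$. We may therefore take for $G$ the least integer exceeding $C\sum_\alpha F(\sum_a\alpha_ay^a)$, where the sum is over the grid. The moment bound follows from (5.1). $\square$

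The next step is a variant of Maurey's sampling argument (Pisier, 1981).

**Lemma 5.6.** *Let $h<r\le k$ and $0<\delta\le1$. There is a set $\mathcal D$ of unit tensors with*
$$\ln\operatorname{card}\mathcal D\le C\delta^{-2}\ln^C(e/\delta)\Big(N^h+\max_{l<r}H_l(c\delta)\Big)$$
*such that every $Z\in K_r$ with $|Z|\ge\delta$ satisfies $\langle Z,T\rangle\ge c|Z|$ for some $T\in\mathcal D$.*

*Proof.* Scaling $Z$ down, we may assume $|Z|=\delta$. By (5.5) and the symmetry of $Z$, there is a projection $\Pi$ of rank at most $R$, acting on the first $b\le h$ indices, with $|\Pi Z|\ge c_2\delta$. View $Z$ as an $N^b\times N^{r-b}$ matrix.

Let $w_1,\dots,w_L$ be independent copies of $w=y^1\otimes\dots\otimes y^b$, where $L=\lceil C_2R\ln^{k+1}(eR)\rceil$ and $C_2$ is large. Form the matrices
$$X=L^{-1/2}[\Pi w_1,\dots,\Pi w_L],\qquad A=L^{-1/2}[Z^\top w_1,\dots,Z^\top w_L].$$
Since $Eww^\top=I$, we have $E|A|^2=\delta^2$ and $EXA^\top=\Pi Z$. By Lemma A.1,
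$$E|XA^\top-\Pi Z|^2\le L^{-1}E\big(|\Pi w|^2|Z^\top w|^2\big)\le CR\delta^2/L .$$
The same lemma gives $(E|\Pi w|^p)^{1/p}\le Cp^{k/2}\sqrt R$ for $p\ge2$. Lemma A.5 then yields $E\|X\|_{\rm op}^2\le2$.

Let $G_1,\dots,G_L$ be the integers given by Lemma 5.5. By Markov's inequality, some realization satisfies
$$\|X\|_{\rm op}\le C,\qquad |A|\le C\delta,\qquad \sum_iG_i^2\le CL,\qquad |XA^\top-\Pi Z|\le c_2^2\delta/4 .$$

We now discretize, with a small constant $\eta>0$.

- Replace $X$ by a point $\widetilde X$ of a fixed $\eta$-net of the operator norm ball of radius $C$. This net has at most $\exp(CLN^b)$ points.
- Record $(G_1,\dots,G_L)$, for which there are at most $e^{CL}$ possibilities.
- Replace each $Z^\top w_i$ by $G_i$ times a point of a fixed $\eta\delta$-net of $K_{r-b}$. The resulting matrix $\widetilde A$ satisfies $|\widetilde A-A|\le C\eta\delta$.

For $\eta$ small, the tensor $T=\widetilde X\widetilde A^\top$ satisfies $|T-\Pi Z|\le c_2^2\delta/2$. Hence $|T|\le2\delta$ and
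$$\langle Z,T\rangle\ge|\Pi Z|^2-c_2^2\delta^2/2\ge c_2^2\delta^2/2 .$$
Moreover, $T$ belongs to a set that does not depend on $Z$ and has log-cardinality at most $CL(N^h+\max_{l<r}H_l(\eta\delta))$. Normalizing its nonzero elements gives $\mathcal D$. $\square$

**End of the proof.** Take $\delta=\varepsilon/4$ in Lemma 5.6, and let $c_3\le1$ be the correlation constant it provides. Consider a ball of radius $\varrho\ge\varepsilon$ centred at $Z_0\in K_r$, and a point $Z\in K_r$ in this ball.

If $|Z-Z_0|\ge\varrho/2$, apply the lemma to $(Z-Z_0)/2\in K_r$. For some $T\in\mathcal D$,
$$|Z-Z_0-c_3\varrho T/2|^2\le(1-c_3^2/4)\varrho^2 .$$
Projecting $Z_0+c_3\varrho T/2$ onto the convex set $K_r$ does not increase its distance to $Z$. If $|Z-Z_0|<\varrho/2$, we keep the centre $Z_0$.

The part of $K_r$ inside the ball is thus covered by $1+\operatorname{card}\mathcal D$ balls centred in $K_r$, each of radius $(1-c_3^2/4)^{1/2}\varrho$. Starting from one ball of radius $C$ and repeating this $C\ln(e/\varepsilon)$ times, we get
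$$H_r(\varepsilon)\le C\varepsilon^{-2}\ln^C(e/\varepsilon)\Big(N^h+\max_{l<r}H_l(c\varepsilon)\Big).$$
Induction on $r$, started from (5.2) for $l\le h$, proves (5.3). This completes the proof of Theorem 3.4. $\square$

## Appendix

We state the classical results used above.

**Lemma A.1** (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 10). *Let $P$ be a real function of order $k$ of independent, finitely valued variables, all of whose atoms have mass at least $c>0$. Then $\|P\|_2\le C\|P\|_1$, and $\|P\|_p\le Cp^{k/2}\|P\|_2$ for $p\ge2$, with $C=C(k,c)$. By Minkowski's inequality, the second bound also holds for $P$ with values in a Euclidean space.*

**Lemma A.2** (Diagram formula; Peccati and Taqqu, 2011). *Consider $j$ products of centred, jointly Gaussian variables. Their joint cumulant is the sum, over the pairings of all the factors that connect the $j$ products, of the product of the covariances of the pairs.*

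**Lemma A.3** (Yatracos, 1985; Devroye and Lugosi, 2001). *Given densities $f_1,\dots,f_K$, there is an estimator $\widehat f$ with values among them such that, for $n$ independent observations from any density $f$,*
$$E\|\widehat f-f\|_1\le3\min_i\|f_i-f\|_1+C\sqrt{\ln(2K)/n}.$$

**Lemma A.4** (Fano's inequality; Tsybakov, 2009). *Suppose that $K\ge16$ parameters are at mutual distances at least $2\varepsilon$. Suppose also that the corresponding laws of the data are within Kullback–Leibler divergence $\frac14\ln K$ of one fixed law. Then every estimator has expected error at least $\varepsilon/2$ at one of these parameters.*

**Lemma A.5** (Rudelson, 1999). *Let $x_1,\dots,x_L$ be independent copies of a vector $x$ in a Euclidean space, with $Exx^\top=I$. Then*
$$E\Big\|\frac1L\sum_ix_ix_i^\top-I\Big\|_{\rm op}\le C\sqrt{\frac{\ln L}L}\,\big(E|x|^{\ln L}\big)^{1/\ln L},$$
*provided that the right side is smaller than $1$.*
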